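\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1|#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Verifying any fermion wavefunction with a constant number of free-fermion measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that single-particle basis rotations and occupation measurements, with classical feed-forward, verify every pure state of $\eta$ fermions in $n$ modes to infidelity $\epsilon$ and confidence $1-\delta$ from $\mathcal{O}(\epsilon^{-1}\log\delta^{-1})$ copies. This holds for arbitrarily correlated targets, depends on neither $\eta$ nor $n$, and is optimal up to a constant among all quantum measurements. If the rotations may include pairing terms, then $\lceil50\,\epsilon^{-1}\ln\delta^{-1}\rceil$ copies suffice for every target of definite parity. The same operations estimate the fidelity with any such target from $\mathrm{poly}(1/\epsilon)$ copies. Knowing the target during the measurement is essential: for $\eta\le n/2$, every classical shadow made of number-conserving free-fermion measurements needs $\Omega(\eta^{1/4})$ copies, whatever estimator is used.
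\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

The states of interest in a fermionic quantum simulation are strongly correlated. The most natural measurements are free: one rotates the single-particle basis and reads out occupations. Such operations are classically simulable on Slater determinants, even when each rotation depends on earlier outcomes \cite{Terhal}, and every outcome is itself a Slater determinant. How many copies do these measurements need to decide whether a device has prepared a given correlated wavefunction?

Classical shadows \cite{HKP} give a partial answer. Random Clifford circuits estimate any fidelity at constant cost, but they are not free and do not conserve particle number. Matchgate shadows \cite{Zhao,Wan} estimate the fidelity with a Gaussian state with variance $\cO(\sqrt n\log n)$. For Haar-random basis rotations, Low \cite{Low} found that the variance of the entries of the $\eta$-particle density matrix is at most $4/3$ on average. This suggests that free measurements might compare many-body states at a cost independent of the size of the system. In the worst case, however, the variance of this estimator for the fidelity with a single Slater determinant is $\Theta(\eta\log\eta)$ \cite{West}.

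Verification protocols \cite{Pallister} instead tailor the measurement to the target. For fermions, they are known for Gaussian states \cite{Gluza,Dangniam} and for some structured non-Gaussian families \cite{Dangniam,Amidi}. For $n$ qubits, single-qubit measurements verify almost every state from polynomially many copies \cite{HPS}, and few-qubit measurements remove the dependence on $n$, again for almost every state \cite{Coladangelo}. Gupta, He and O'Donnell \cite{GHO} verify every state from $\cO(n/\epsilon)$ copies with adaptive single-qubit measurements. In view of that result, Koizumi \emph{et al.} \cite{Koizumi} asked what certification requires in fermionic systems, and whether the advantage of particle number symmetry extends to it.

Here we show that free measurements verify every fermion wavefunction with no dependence on the size of the system. An \emph{adaptive measurement} reads the modes one at a time. Before each readout it rotates the unread modes, in a way that may depend on classical randomness and on earlier outcomes from the same copy. We call it \emph{number-conserving} if the rotations are single-particle basis rotations, and \emph{Gaussian} if they may be any fermionic Gaussian unitaries. No ancillary modes or particles are used.

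\begin{thm}\label{thm:main}
Let $\ket\psi$ be a pure state on $n$ modes. In each of the following cases there is an adaptive measurement, and a rule to accept or reject its outcome, such that every state $\rho$ with fidelity $F=\bra\psi\rho\ket\psi$ satisfies
\begin{equation}\label{eq:main}
\nu\,(1-F)\le\Pr[\mathrm{reject}]\le 1-F .
\end{equation}
(a) If $\ket\psi$ has definite particle number, the measurement is number-conserving and $\nu>0$ is an absolute constant.\\
(b) If $\ket\psi$ has definite parity, the measurement is Gaussian and $\nu=1/50$.
\end{thm}

The target always passes, and a state with $F\le1-\epsilon$ passes $\lceil\ln(1/\delta)/(\nu\epsilon)\rceil$ independent tests with probability at most $\delta$. Up to the factor $\nu$, this matches projection onto $\ket\psi$ itself. It cannot be improved further, since any joint test on $N$ copies that always accepts the target accepts a pure state of fidelity $1-\epsilon$ with probability at least $(1-\epsilon)^N$. The test is also tolerant. By a Chernoff bound, $\cO(\epsilon^{-1}\log\delta^{-1})$ copies separate $1-F\ge\epsilon$ from $1-F\le\nu\epsilon/2$. The constant that our proof gives in (a) is very small, of order $10^{-20}$. Part (b) also applies to targets of definite particle number.

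Each readout is preceded by $\cO(n)$ nearest-neighbour gates. A copy therefore costs $\cO(n^2)$ gates, as for a single random basis rotation, and at most $n$ rounds of feed-forward. Each setting is sampled with $\mathrm{poly}(n)$ arithmetic operations from the two- and four-point functions of the target conditioned on the earlier outcomes. Occupation projectors map Slater determinants to multiples of Slater determinants. For a superposition of $R$ determinants, the entire classical cost is thus $\mathrm{poly}(n,R)$.

The idea of the proof is visible on the cat states $\ket{S_1}\pm\ket{S_2}$ of two Slater determinants on disjoint orbitals. While $j$ particles remain, removing one through a random orbital leaks information of order $1/j$ about the branch. Since $\sum_j1/j$ diverges, the relative sign is eventually lost. The leak is due to a collective fluctuation, meaning a one-body observable with anomalously large variance. A fermion state has few of these, and we choose orbitals that are nearly blind to them. The loss then becomes summable.

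In Sec.~\ref{sec:reduction}, we reduce Theorem~\ref{thm:main} to a bound on the infidelity lost in one readout. The strategy of measuring most of a system and then testing the conditional state follows Refs.~\cite{HPS,GHO,LiZhu}. The use of bases unbiased for the conditional target follows Refs.~\cite{GHO,LiZhu}. On its own it gives a gap that decays polynomially.

In Sec.~\ref{sec:number}, we construct the number-conserving readout. We count collective fluctuations with Christiansen's bound on the two-body density matrix \cite{Christiansen}. We then avoid them with a constrained random walk, a device from algorithmic discrepancy theory \cite{Bansal,LovettMeka}.

In Sec.~\ref{sec:gauss}, we construct the Gaussian readout. There the constraints are linear and can be met exactly.

Sections~\ref{sec:fidelity} and \ref{sec:lower} return to the estimation problem of Ref.~\cite{Low}. We estimate the fidelity with any target at a cost independent of $\eta$ and $n$, and we prove that no free-fermion classical shadow can do so. Section~\ref{sec:conclusion} lists open problems. A bound on Majorana correlations is proved in Appendix~\ref{app}.

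\subsection{Notation}

We write $\|X\|$, $\|X\|_2$ and $\|X\|_1$ for the operator, Hilbert--Schmidt and trace norms. Expectations $\langle\cdot\rangle$ are in the target, and $P\doteq\ket\psi\bra\psi$.

For a unit vector $x\in\mathbb C^n$, let $a^\dagger(x)\doteq\sum_px_pa_p^\dagger$ and $\hat n_x\doteq a^\dagger(x)a(x)$. A number-conserving readout measures some $\hat n_x$ and leaves the $n-1$ modes orthogonal to $x$. Let $\gamma_1,\dots,\gamma_{2n}$ be Majorana operators, with $\{\gamma_a,\gamma_b\}=2\delta_{ab}$, and let $\gamma(u)\doteq\sum_au_a\gamma_a$. A Gaussian readout measures
\begin{equation}
M=i\gamma(u)\gamma(v),\qquad u,v\in\mathbb R^{2n}\text{ orthonormal},
\end{equation}
and leaves the $n-1$ modes generated by the orthogonal complement of $u$ and $v$.

A \emph{sector} is a space of fixed particle number in case (a) and of fixed parity in case (b). Its \emph{size} is $r\doteq\min(\eta,n-\eta)$ in case (a) and $r\doteq n$ in case (b). Each outcome of a readout leaves a sector on $n-1$ modes. Exchanging particles and holes preserves the set of number-conserving readouts, so in case (a) we may assume $r=\eta\le n/2$ at any step. With its randomness fixed, an adaptive measurement of all modes measures an orthonormal basis of the sector consisting of Slater determinants, or of pure Gaussian states. We call this an \emph{adaptive basis}.

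Our protocols end by reading all remaining modes, which reveals the particle number or parity. If it is wrong, we reject, or return the fidelity estimate $0$. We may therefore assume that $\rho$ is supported on the sector of the target.

\section{Reduction to a small system}\label{sec:reduction}

Consider an adaptive measurement that stops once the remaining sector has size at most $k$. For fixed randomness, its records $\ell$ correspond to mutually orthogonal projectors $\Pi_\ell$ that sum to $I$. In our constructions $\Pi_\ell\ket\psi\ne0$ for all $\ell$. Define
\begin{equation}
\ket{\psi_\ell}\doteq\frac{\Pi_\ell\ket\psi}{\|\Pi_\ell\psi\|},\qquad
\Omega\doteq\E\sum_\ell\ket{\psi_\ell}\bra{\psi_\ell}.
\end{equation}
Then $\Tr[\rho\Omega]$ is the mean fidelity between the conditional state and the conditional target. The losses per readout will be
\begin{equation}\label{eq:losses}
\alpha_j\doteq\min\Big\{\frac1j,\frac{36}{j^{6/5}}\Big\},\qquad
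\beta_j\doteq\min\Big\{\frac1{j-1},\frac3{j(\sqrt j-1)}\Big\}.
\end{equation}

\begin{thm}[Reduction]\label{thm:reduction}
Let $k\ge1$ in case (a) and $k\ge3$ in case (b). For every target in a sector of size $r$, there is an adaptive measurement stopping at size at most $k$ such that
\begin{equation}\label{eq:reduction}
w_r(I-P)\le I-\Omega\le I-P,\qquad
w_r\doteq\begin{cases}\prod_{j=k+1}^r\dfrac{1-\alpha_j}{1+\alpha_j}&\text{in case (a)},\\[2ex]
\prod_{j=k+1}^r(1-\beta_j)&\text{in case (b)}.\end{cases}
\end{equation}
\end{thm}

\begin{proof}
For fixed randomness, the $\ket{\psi_\ell}$ are orthonormal and their span contains $\ket\psi$. Hence $P\le\Omega\le I$. This gives the upper bound and $\Omega\ket\psi=\ket\psi$. It remains to prove $\bra\phi(I-\Omega)\ket\phi\ge w_r$ for unit vectors $\phi\perp\psi$.

We use induction on $n$. If $r\le k$, we measure nothing and $\Omega=P$. Otherwise we make one random readout $\{\Pi_0,\Pi_1\}$. On outcome $b$, we apply the induction hypothesis to the conditional target $\psi_b$, whose sector has some size $r_b$. This gives
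\begin{equation}\label{eq:recursion}
\bra\phi(I-\Omega)\ket\phi\ge\E\sum_{b=0,1}w_{r_b}\Big(\|\Pi_b\phi\|^2-|\ip{\psi_b}{\phi}|^2\Big),
\end{equation}
where each bracket is nonnegative.

In case (a), let $r=\eta\le n/2$ and $\Pi_1=\hat n_x$, and set
\begin{equation}\label{eq:mut}
\mu\doteq\bra\psi\hat n_x\ket\psi,\qquad \mu'\doteq\bra\phi\hat n_x\ket\phi,\qquad t\doteq\bra\psi\hat n_x\ket\phi .
\end{equation}
The brackets for $b=0$ and $b=1$ are $1-\mu'-|t|^2/(1-\mu)$ and $\mu'-|t|^2/\mu$. We have $r_1=r-1$ and $w_{r_0}\ge w_r$. Theorem~\ref{thm:number} below provides a random $x$ for which both $\E[|t|^2/\mu]$ and $\E[|t|^2/(1-\mu)]$ are at most $\alpha_r\E\mu'$. The right-hand side of Eq.~\eqref{eq:recursion} is therefore at least
\begin{equation}
w_r\big(1-(1+\alpha_r)\E\mu'\big)+w_{r-1}(1-\alpha_r)\E\mu'=w_r .
\end{equation}
The loss is charged to the probability of removing a particle, which is why $n$ drops out.

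In case (b), Theorem~\ref{thm:gauss} below provides a random $M$ with $\langle M\rangle=0$ and $\E|\bra\psi M\ket\phi|^2\le\beta_n$. With $\Pi_b=(I+(-1)^bM)/2$, we have $|\ip{\psi_b}\phi|^2=|\bra\psi M\ket\phi|^2/2$. The right-hand side of Eq.~\eqref{eq:recursion} is then at least $w_{n-1}(1-\beta_n)=w_n$.
\end{proof}

Comparison with integrals gives
\begin{equation}\label{eq:tails}
\sum_{j>k}\alpha_j\le\frac{180}{k^{1/5}},\qquad
\sum_{j>k}\beta_j\le6\ln\frac{\sqrt k}{\sqrt k-1}\le\frac6{\sqrt k-1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $k=1$ in case (a) and $k=3$ in case (b). A state with at most one particle or at most one hole is a Slater determinant. A pure state of definite parity on at most three modes is Gaussian. Indeed, on three modes a basis rotation brings it to the form $(c+c'a_1^\dagger a_2^\dagger)\ket0$ or $(c+c'a_1^\dagger a_2^\dagger)a_3^\dagger\ket0$, and fewer modes are similar. We can thus rotate the conditional target to an occupation-number state, read all remaining modes, and accept exactly when that state is found. The acceptance probability is $\Tr[\rho\Omega]$, so Eq.~\eqref{eq:main} holds with $\nu=w_r$.

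In case (a), $\alpha_j\le1/2$ for $j\ge2$ and $\sum_j\alpha_j<\infty$. Hence $w_r$ is bounded below by a positive infinite product.

In case (b), the factors with $4\le j\le16$ have product at least $\prod_{j=4}^{16}\frac{j-2}{j-1}=\frac2{15}$. For $j>16$ we have $\beta_j\le1/16$, so $1-\beta_j\ge e^{-16\beta_j/15}$. By Eq.~\eqref{eq:tails},
\begin{equation}
w_r\ge\frac2{15}\Big(\frac34\Big)^{32/5}>0.021>\frac1{50}.\qedhere
\end{equation}
\end{proof}

\section{Number-conserving readout}\label{sec:number}

\begin{thm}[Choice of orbital]\label{thm:number}
Let $\ket\psi$ have $\eta$ particles, with $2\le\eta\le n/2$. There is a random unit vector $x$, whose law depends only on $\psi$, such that $0<\mu<1$ and, for every unit vector $\phi\perp\psi$ in the sector,
\begin{equation}\label{eq:step}
\E\frac{|t|^2}{\mu}\le\alpha_\eta\,\E\mu',\qquad \E\frac{|t|^2}{1-\mu}\le\alpha_\eta\,\E\mu'.
\end{equation}
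Here $\mu$, $\mu'$ and $t$ are defined in Eq.~\eqref{eq:mut}.
\end{thm}

Introduce the $n\times n$ matrices
\begin{equation}
D_{qp}\doteq\bra\psi a_p^\dagger a_q\ket\psi,\qquad
D'_{qp}\doteq\bra\phi a_p^\dagger a_q\ket\phi,\qquad
T_{qp}\doteq\bra\psi a_p^\dagger a_q\ket\phi,
\end{equation}
so that $\mu=x^\dagger Dx$, $\mu'=x^\dagger D'x$ and $t=x^\dagger Tx$. The matrices $D$ and $D'$ lie between $0$ and $I$ and have trace $\eta$. From $y^\dagger Tx=\ip{a(x)\psi}{a(y)\phi}$ we get $\|T\|\le1$. Summing this identity over pairs of singular vectors and applying Cauchy--Schwarz gives $\|T\|_1\le\eta$. Thus
\begin{equation}\label{eq:T}
\Tr T=\eta\ip\psi\phi=0,\qquad\|T\|\le1,\qquad\|T\|_2^2\le\eta .
\end{equation}
Cat states saturate the last bound up to a constant. The next lemma shows that $T$ can be this large only in a few directions, which are determined by $\psi$.

\begin{lem}[Collective fluctuations]\label{lem:collective}
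For each integer $0\le m<n^2$, there is an $m$-dimensional complex space $\mathcal A$ of $n\times n$ matrices, depending only on $\psi$, such that for every unit vector $\phi$,
\begin{equation}
\min_{A\in\mathcal A}\|T-A\|_2^2\le\tau\doteq1+\frac{\sqrt5\,\eta}{\sqrt{m+1}}.
\end{equation}
\end{lem}

\begin{proof}
For a matrix $X$, let $\hat X\doteq\sum_{p,q}X_{pq}a_p^\dagger a_q$. Normal ordering gives
\begin{equation}
\|\hat X\psi\|^2=\sum_p\Big\|\sum_qX_{pq}a_q\psi\Big\|^2+\sum_{p,q,p',q'}\overline{X_{pq}}\,K_{pq,p'q'}X_{p'q'},\qquad
K_{pq,p'q'}\doteq\langle a_q^\dagger a_{p'}^\dagger a_{q'}a_p\rangle .
\end{equation}
The first sum is at most $\|X\|_2^2$. The Hermitian matrix $K$ is a rearrangement of the two-body density matrix. Christiansen's theorem \cite[Theorem 1]{Christiansen} states that every normalized $\eta$-fermion state satisfies
\begin{equation}
\sum_{p,q,p',q'}|\langle a_p^\dagger a_q^\dagger a_{q'}a_{p'}\rangle|^2\le5\eta^2 .
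\end{equation}
So the $(m+1)$-th largest eigenvalue of $K$ is at most $\sqrt5\eta/\sqrt{m+1}$. Let $\mathcal A$ be spanned by eigenvectors for the $m$ largest eigenvalues. For $X\perp\mathcal A$,
\begin{equation}
|\Tr X^\dagger T|^2=|\ip{\hat X\psi}{\phi}|^2\le\|\hat X\psi\|^2\le\tau\|X\|_2^2 .
\end{equation}
Taking $X$ to be the component of $T$ orthogonal to $\mathcal A$ proves the lemma.
\end{proof}

We now need a nearly isotropic random vector $z$ for which $z^\dagger Az$ hardly fluctuates when $A\in\mathcal A$. These conditions are quadratic in $z$, but they become linear if $z$ is built from small increments.

\begin{lem}[Constrained walk]\label{lem:walk}
Let $\mathcal A$ be an $m$-dimensional complex space of $n\times n$ matrices. There is a random $z\in\mathbb C^n$ such that, for every matrix $X$, one can write $z^\dagger Xz=\Tr X-d(X)+\xi(X)$ with $|d(X)|\le2m\|X\|$, $\E\xi(X)=0$ and
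\begin{equation}\label{eq:walk}
\E|\xi(X)|^2\le\frac{\|X\|_2^2}\eta+\Big(1-\frac1\eta\Big)\min_{A\in\mathcal A}\|X-A\|_2^2\le\|X\|_2^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $g_1,\dots,g_\eta$ be independent standard complex Gaussian vectors, so $\E g_jg_j^\dagger=I$. Start from $z_0=0$. Let $Q_j$ be the orthogonal projector onto the span of all $Az_{j-1}$ and $A^\dagger z_{j-1}$ with $A\in\mathcal A$. Its rank is at most $2m$. Set
\begin{equation}
y_j\doteq\eta^{-1/2}(I-Q_j)g_j,\qquad z_j\doteq z_{j-1}+y_j,\qquad z\doteq z_\eta .
\end{equation}
For $A\in\mathcal A$ we have $z_{j-1}^\dagger Ay_j=y_j^\dagger Az_{j-1}=0$. Let $X'$ be the component of $X$ orthogonal to $\mathcal A$. Expanding $z^\dagger Xz$ gives the stated decomposition, with $d(X)=\eta^{-1}\sum_j\Tr XQ_j$ and
\begin{equation}
\xi(X)=\sum_{j=1}^\eta\Big[\Big(y_j^\dagger Xy_j-\frac{\Tr X(I-Q_j)}\eta\Big)+z_{j-1}^\dagger X'y_j+y_j^\dagger X'z_{j-1}\Big].
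\end{equation}
The bound on $d(X)$ follows from the rank of $Q_j$. The summands of $\xi(X)$ are martingale differences. Given the past, the three terms of a summand are orthogonal, because they acquire different phases under $g_j\mapsto e^{i\theta}g_j$. Their conditional second moments are at most $\|X\|_2^2/\eta^2$, $\|X'^\dagger z_{j-1}\|^2/\eta$ and $\|X'z_{j-1}\|^2/\eta$. Finally, $\E z_{j-1}z_{j-1}^\dagger\le\frac{j-1}\eta I$. Summing over $j$ gives Eq.~\eqref{eq:walk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:number}]
We give one construction for each term in the minimum defining $\alpha_\eta$.

First, work in an eigenbasis of $D$ and take
\begin{equation}\label{eq:flat}
x=n^{-1/2}(e^{i\theta_1},\dots,e^{i\theta_n})
\end{equation}
with independent uniform phases. Then $\mu=\E\mu'=\eta/n$ and $1-\mu\ge\mu$. By Eq.~\eqref{eq:T}, $\E|t|^2=n^{-2}\sum_{p\ne q}|T_{pq}|^2\le\eta/n^2$. This proves Eq.~\eqref{eq:step} with the coefficient $1/\eta$.

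The second term is the smaller one only if $\eta>36^5$, so we may now assume $\eta\ge200$. Apply Lemmas~\ref{lem:collective} and \ref{lem:walk} with $m=\lfloor\eta^{2/5}/2\rfloor$. Then $2m\le\eta/4$ and $\tau\le1+\sqrt{10}\,\eta^{4/5}$. Together with Eq.~\eqref{eq:T}, this gives
\begin{equation}\label{eq:zTz}
\E|z^\dagger Tz|^2\le2(2m)^2+2(1+\tau)\le(2+2\sqrt{10})\eta^{4/5}+4\le9\eta^{4/5}.
\end{equation}
Let $G$ be the event that
\begin{equation}
z^\dagger Dz\ge\frac\eta2,\qquad z^\dagger(I-D)z\ge\frac{n-\eta}2,\qquad\|z\|^2\le2n .
\end{equation}
For $0\le X\le I$ we have $|d(X)|\le\eta/4$ and $\E\xi(X)^2\le\Tr X$. Chebyshev's inequality therefore gives
\begin{equation}
\Pr[G^c]\le\frac{16}\eta+\frac{16}{n-\eta}+\frac1n\le\frac{33}\eta .
\end{equation}
Since $\E\xi(D')=0$, Cauchy--Schwarz gives $|\E[1_G\,\xi(D')]|=|\E[1_{G^c}\,\xi(D')]|\le\sqrt{33}$. Hence
\begin{equation}\label{eq:zDz}
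\E\big[1_G\,z^\dagger D'z\big]\ge\frac{3\eta}4\Big(1-\frac{33}\eta\Big)-\sqrt{33}\ge\frac\eta2 .
\end{equation}

Keep $z$ with probability $1_G\|z\|^2/(2n)$, and otherwise sample again. Each trial succeeds with probability at least $1/5$. Put $x=z/\|z\|$. This procedure does not involve $\phi$, and $0<\mu<1$ on $G$. With $Z\doteq\E[1_G\|z\|^2]$, Eqs.~\eqref{eq:zTz} and \eqref{eq:zDz} give
\begin{equation}
\E_x\frac{|t|^2}\mu=\frac1Z\,\E\Big[1_G\frac{|z^\dagger Tz|^2}{z^\dagger Dz}\Big]\le\frac{18\eta^{-1/5}}Z,\qquad
\E_x\mu'=\frac1Z\,\E\big[1_G\,z^\dagger D'z\big]\ge\frac\eta{2Z}.
\end{equation}
The same upper bound holds with $1-\mu$ in place of $\mu$, because $z^\dagger(I-D)z\ge\eta/2$ on $G$. This proves Eq.~\eqref{eq:step} with the coefficient $36\eta^{-6/5}$.
\end{proof}

\section{Gaussian readout}\label{sec:gauss}

A Gaussian readout is bilinear in $u$ and $v$. Once $u$ is drawn, each collective fluctuation is removed by one linear condition on $v$.

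\begin{thm}[Choice of Majorana pair]\label{thm:gauss}
Let $\ket\psi$ be a state on $n\ge4$ modes. There is a random readout $M$, whose law depends only on $\psi$, such that $\langle M\rangle=0$ always and $\E|\bra\psi M\ket\phi|^2\le\beta_n$ for every unit vector $\phi\perp\psi$.
\end{thm}

\begin{proof}
Define antisymmetric $2n\times2n$ matrices by $\Gamma_{ab}\doteq\langle i\gamma_a\gamma_b\rangle$ and $T_{ab}\doteq\bra\psi i\gamma_a\gamma_b\ket\phi$ for $a\ne b$. Then $\langle M\rangle=u^{\mathsf T}\Gamma v$ and $\bra\psi M\ket\phi=u^{\mathsf T}Tv$. In particular, $\Gamma$ is real and $\|\Gamma\|\le1$. In both constructions below, $u$ is a uniform unit vector.

First, let $v$ be a uniform unit vector orthogonal to $u$ and $\Gamma u$. Then $\langle M\rangle=0$ and $\E_v|u^{\mathsf T}Tv|^2\le\|Tu\|^2/(2n-2)$. For a complex unit vector $c$,
\begin{equation}
|u^{\mathsf T}Tc|=|\bra\psi\gamma(u)\gamma(c)\ket\phi|\le\|\operatorname{Re}c\|+\|\operatorname{Im}c\|\le\sqrt2 .
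\end{equation}
Thus $\|Tu\|^2\le2$, which gives the bound $1/(n-1)$.

For the second bound, identify an antisymmetric matrix $X$ with the vector $(X_{ab})_{a<b}$, whose squared length is $|X|^2=\|X\|_2^2/2$. Let $H(X)\doteq\sum_{a<b}X_{ab}\,i\gamma_a\gamma_b$. Define a real symmetric matrix on pairs by
\begin{equation}\label{eq:K}
K_{ab,cd}\doteq\begin{cases}-\langle\gamma_a\gamma_b\gamma_c\gamma_d\rangle,&a,b,c,d\text{ distinct},\\0,&\text{otherwise}.\end{cases}
\end{equation}
Bilinears sharing one index anticommute, so $\langle H(X)^2\rangle=|X|^2+X\cdot KX$ for real $X$. Lemma~\ref{lem:four} shows that $\|K\|_2\le3n$. The $n$-th largest eigenvalue of $K$ is therefore at most $3\sqrt n$. Let $A_1,\dots,A_{n-1}$ be real orthonormal eigenvectors for the $n-1$ largest eigenvalues.

Suppose that $X=X_1+iX_2$, with $X_1,X_2$ real, is orthogonal to every $A_j$. We have $[H(X_1),H(X_2)]=2iH([X_1,X_2])$ and $|\langle H(Y)\rangle|=|\Tr Y\Gamma|/2\le\|Y\|_1/2$. The expectation of the commutator thus has modulus at most $2\|X_1\|_2\|X_2\|_2\le2|X|^2$. It follows that
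\begin{equation}
\|H(X)\psi\|^2\le\langle H(X_1)^2\rangle+\langle H(X_2)^2\rangle+2|X|^2\le3(1+\sqrt n)|X|^2 .
\end{equation}
Let $T'$ be the component of $T$ orthogonal to the $A_j$. Since $|T'|^2=\ip{H(T')\psi}\phi$, we obtain $|T'|^2\le3(1+\sqrt n)$.

Now let $v$ be a uniform unit vector orthogonal to $u,\Gamma u,A_1u,\dots,A_{n-1}u$. It ranges over a space of dimension at least $n-1$. Again $\langle M\rangle=0$, and $u^{\mathsf T}Tv=u^{\mathsf T}T'v$. Therefore
\begin{equation}
\E|u^{\mathsf T}Tv|^2\le\frac{\E\|T'u\|^2}{n-1}=\frac{|T'|^2}{n(n-1)}\le\frac3{n(\sqrt n-1)}.\qedhere
\end{equation}
\end{proof}

\section{Estimation of fidelity}\label{sec:fidelity}

Theorem~\ref{thm:main} determines the infidelity up to a constant factor. Stopping the reduction at a larger size preserves it almost exactly.

\begin{thm}[Fidelity estimator]\label{thm:fidelity}
In the setting of Theorem~\ref{thm:main}, adaptive measurements estimate $F$ to additive error $\epsilon$, with failure probability at most $\delta$, from
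\begin{equation}
\cO\big(\epsilon^{-12}\log\delta^{-1}\big)\text{ copies in case (a)},\qquad
\cO\big(\epsilon^{-4}\log\delta^{-1}\big)\text{ copies in case (b)}.
\end{equation}
The implied constants are absolute.
\end{thm}

\begin{proof}
Consider a sector of size at most $k$. Put $L=k$ in case (a) and $L=\sqrt k$ in case (b). Let $\mathcal C$ be the convex hull of all operators $\sum_\ell\sigma_\ell\ket\ell\bra\ell$, where $\{\ket\ell\}$ is an adaptive basis and $\sigma_\ell=\pm1$. This is a compact convex set of Hermitian operators. By Lemma~\ref{lem:discriminate} below, its support function at $\Delta$ is at least $\|\Delta\|_2/L$. It therefore contains the Hilbert--Schmidt ball of radius $1/L$.

In particular, $\ket{\psi'}\bra{\psi'}/L\in\mathcal C$ for every target $\psi'$ in this sector. Draw a basis and signs from the corresponding convex combination, measure, and output $L\sigma_\ell$. The mean of this output is the fidelity with $\psi'$.

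Now run the measurement of Theorem~\ref{thm:reduction} and apply this estimator to the conditional target. The output lies in $[-L,L]$ and has mean $\Tr[\rho\Omega]$. By Eqs.~\eqref{eq:reduction} and \eqref{eq:tails},
\begin{equation}
0\le\Tr[\rho\Omega]-F\le1-w_r\le\begin{cases}360\,k^{-1/5}&\text{in case (a)},\\6/(\sqrt k-1)&\text{in case (b)}.\end{cases}
\end{equation}
The bias is at most $\epsilon/2$ for $k=\lceil(720/\epsilon)^5\rceil$ and $k=\lceil(1+12/\epsilon)^2\rceil$, respectively. By Hoeffding's inequality, $\cO(L^2\epsilon^{-2}\log\delta^{-1})$ copies suffice.
\end{proof}

The last stage of this estimator comes from a convexity argument. We do not claim an efficient algorithm for finding it.

\begin{lem}[Discrimination in a small sector]\label{lem:discriminate}
For every Hermitian operator $\Delta$ on a sector of dimension at least two, some adaptive basis satisfies
\begin{equation}
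\sum_\ell|\bra\ell\Delta\ket\ell|\ge\begin{cases}\|\Delta\|_2/r&\text{in case (a)},\\\|\Delta\|_2/\sqrt{n-1}&\text{in case (b)}.\end{cases}
\end{equation}
On a one-dimensional sector, the sum equals $\|\Delta\|_2$.
\end{lem}

\begin{proof}
If $r=1$ in case (a), or $n=2$ in case (b), every orthonormal basis is adaptive and we use an eigenbasis of $\Delta$. Otherwise we use induction on $n$. Normalize $\|\Delta\|_2=1$, so that $\Delta^2$ is a density matrix. For a readout $\{\Pi_0,\Pi_1\}$, write $\Delta_b\doteq\Pi_b\Delta\Pi_b$.

In case (a), let $r=\eta$, $f\doteq\eta/n\le1/2$ and $s\doteq\sqrt{1-1/r}$. Draw $x$ as in Eq.~\eqref{eq:flat}, in an eigenbasis of the one-body density matrix of $\Delta^2$. Then $\Tr\hat n_x\Delta^2=f$, and hence $\|\Delta_0\|_2^2=1-2f+\|\Delta_1\|_2^2$. Averaging over the phases gives
\begin{equation}
n^2\,\E\|\Delta_1\|_2^2=\eta^2+\Big\|\sum_pa_p\Delta a_p^\dagger\Big\|_2^2-\sum_p\Tr[\hat n_p\Delta\hat n_p\Delta]\ge\eta^2-\eta .
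\end{equation}
So some $x$ has $\|\Delta_1\|_2\ge fs$. The function $y\mapsto y-\sqrt{y^2-f^2/r}$ is decreasing for $y\ge f$, and $1-f\ge f$. Therefore
\begin{equation}
\|\Delta_0\|_2\ge\sqrt{(1-f)^2-f^2/r}\ge1-f-f(1-s).
\end{equation}
The induction hypothesis now gives a sum of at least
\begin{equation}
\frac{1-f(2-s)}r+\frac{fs}{r-1}=\frac{1+f(s+s^{-1}-2)}r\ge\frac1r .
\end{equation}

In case (b), extend $\Delta$ by zero to Fock space and set $J(u,v)\doteq\Tr[M\Delta M\Delta]\le1$. For fixed $u$, this is a quadratic form in $v\perp u$. Averaging $M(\cdot)M$ over uniform orthonormal pairs is the same as averaging over coordinate pairs. It multiplies a Majorana monomial of degree $j$ by
\begin{equation}
\frac{(2n-2j)^2-2n}{2n(2n-1)}\ge-\frac1{2n-1}.
\end{equation}
Hence the trace of $J(u,\cdot)$ on $u^\perp$ has mean at least $-1$ over uniform $u$.

Let $\Gamma$ be the covariance matrix of the state $\Delta^2$. Choose a unit vector $u'\perp u$ with $\Gamma u\in\mathbb Ru'$, and take $v$ uniform and orthogonal to $u$ and $u'$. Then $\Tr M\Delta^2=0$. Removing the direction $u'$ lowers the trace by at most $1$, so $\E J(u,v)\ge-2/(2n-2)$. For some such pair,
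\begin{equation}
\|\Delta_0\|_2+\|\Delta_1\|_2=\sqrt{1+J(u,v)}\ge\sqrt{\frac{n-2}{n-1}},
\end{equation}
which completes the induction.
\end{proof}

\section{Lower bound for classical shadows}\label{sec:lower}

Our measurements depend on the target, and we now show that this is necessary. A \emph{shadow protocol} draws $N$ adaptive bases from any joint distribution independent of the target, and measures one copy in each. The target is revealed afterwards, and the data may be processed in any way. This includes the protocols of Refs.~\cite{Low,Zhao,Wan} with arbitrary estimators.

\begin{thm}[Cost of ignoring the target]\label{thm:lower}
Suppose that a shadow protocol distinguishes $F=1$ from $F=0$ with success probability at least $2/3$, for every target in a sector. Then $N=\Omega(r^{1/4})$ in case (a) and $N=\Omega(n^{1/8})$ in case (b).
\end{thm}

\begin{proof}
Let $\mathcal D$ be the dimension of the sector. Draw independent Haar-random Slater determinants, or pure Gaussian states, $S_1$ and $S_2$ in the sector. Choose their phases so that $s\doteq\ip{S_1}{S_2}\ge0$. The states $(\ket{S_1}\pm\ket{S_2})/\sqrt{2(1\pm s)}$ are orthonormal, and their projectors satisfy
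\begin{equation}
P_+-P_-=\ket{S_1}\bra{S_2}+\ket{S_2}\bra{S_1}-s(P_++P_-).
\end{equation}
In a fixed adaptive basis, the total variation distance between their outcome distributions is at most $s+\sum_\ell|\ip\ell{S_1}|\,|\ip\ell{S_2}|$. Its mean is at most $\mathcal D^{-1/2}+B$, where
\begin{equation}
B\doteq\mathcal D\,\big(\E|\ip\ell{S_1}|\big)^2
\end{equation}
does not depend on $\ell$. The protocol must distinguish $P_+$ from $P_-$ when the target is $P_+$. Total variation is subadditive over independent copies, so $N(\mathcal D^{-1/2}+B)\ge1/3$. Since $\mathcal D\ge2^{r-1}$, it remains to bound $B$.

In case (a), let $r=\eta$ and obtain $S_1$ from the column space of a standard complex Gaussian $n\times\eta$ matrix $W$. This space is independent of $W^\dagger W$. Let $W_0$ be the top $\eta\times\eta$ block, and let $\ket\ell$ occupy the first $\eta$ modes. Then $|\det W_0|^2=|\ip\ell{S_1}|^2\det W^\dagger W$. By Gram--Schmidt, $|\det W_0|^2$ is a product of independent Gamma variables of shapes $1,\dots,\eta$. The same holds for $\det W^\dagger W$ with shapes $n-\eta+1,\dots,n$. With $\Gamma$ now denoting Euler's function,
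\begin{equation}
B=\prod_{j=1}^\eta\frac{b(j)}{b(j+n-\eta)},\qquad b(j)\doteq\frac{\Gamma(j+\frac12)^2}{j\,\Gamma(j)^2}=e^{-1/(4j)+\cO(j^{-2})}.
\end{equation}
As $\eta\le n/2$, this is $\cO(\eta^{-1/4})$.

In case (b), we may instead fix $S_1$ and draw $\ell$ at random. To do so, project onto the $+1$ outcomes of $n-1$ successive uniform readouts, with the last mode fixed by parity. When $j$ modes remain, the conditional state of $S_1$ is pure and Gaussian, so its covariance matrix is orthogonal. The next projection therefore has probability $(1+\chi_j)/2$. Given the past, $\chi_j$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{2j-1}$. Using $(\sqrt{1+\chi}+\sqrt{1-\chi})/2\le1-\chi^2/8$, we find
\begin{equation}
B=\prod_{j=2}^n\big(\E\sqrt{1+\chi_j}\big)^2\le\prod_{j=2}^n\Big(1-\frac1{8(2j-1)}\Big)^2=\cO(n^{-1/8}).\qedhere
\end{equation}
\end{proof}

The same calculation applies to the overlap protocol of Ref.~\cite{Low}, which superposes the unknown state with a reference determinant on extra modes. Overlaps $\pm1$ with a Slater determinant then correspond to $(\ket{S_1}\pm\ket{S_2})/\sqrt2$ on disjoint modes. Their amplitudes in a Haar-random basis involve two independent blocks of $W$, so the mean total variation distance is at most $\prod_{j\le\eta}b(j)=\cO(\eta^{-1/4})$. No change of estimator can therefore turn the constant average cost of that protocol into a worst-case guarantee.

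\section{Conclusion}\label{sec:conclusion}

Free measurements with feed-forward verify any fermion wavefunction with optimal copy complexity, up to a constant factor. They also estimate its fidelity at a cost independent of the numbers of particles and modes. The only property of the target that we use is that it has few collective one-body fluctuations, and antisymmetry guarantees this for every state.

Several questions remain. The constant in the number-conserving case is far from practical, and it would be useful to bring it close to the Gaussian value. We have not reached the rate $\epsilon^{-2}$ for fidelity estimation, and we do not know whether it is attainable uniformly in the system size. Finally, Theorem~\ref{thm:lower} shows that the measurement must depend on the target, but it does not show that feed-forward is needed. It is open whether a single rotation per copy, drawn from a distribution tailored to the target, can achieve a constant gap.

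\appendix
\section{Four-point Majorana correlations}\label{app}

A bound of the following order is known from the Lov\'asz theta function \cite{HO}. We give a direct proof valid for all $n$, adapting the anticommutator method of Ref.~\cite{Christiansen}.

\begin{lem}\label{lem:four}
For every pure state on $n$ modes, the matrix $K$ of Eq.~\eqref{eq:K} satisfies $\|K\|_2\le3n$.
\end{lem}

\begin{proof}
For real $X$, an orthogonal change of Majorana basis gives $H(X)=\sum_{j=1}^n\lambda_j\,i\gamma'_{2j-1}\gamma'_{2j}$ with $\sum_j\lambda_j^2=|X|^2$. Thus $|X|^2+X\cdot KX=\langle H(X)^2\rangle\le n|X|^2$, and $K\le(n-1)I$.

Let $h_{abcd}\doteq\langle\gamma_a\gamma_b\gamma_c\gamma_d\rangle$ for distinct indices, and $0$ otherwise. This tensor is real and totally antisymmetric. Put $\sigma\doteq\sum_{a<b<c<d}h_{abcd}^2$, so that $\|K\|_2^2=6\sigma$. Define the anti-Hermitian operators
\begin{equation}
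C_a\doteq\sum_{b<c<d}h_{abcd}\gamma_b\gamma_c\gamma_d .
\end{equation}
Since $\sum_a\langle\gamma_aC_a\rangle=4\sigma$, Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
16\sigma^2\le2n\sum_a\|C_a\psi\|^2=-2n\sum_a\langle C_a^2\rangle .
\end{equation}
Two cubic monomials anticommute if they share zero or two indices, so these pairs cancel in $C_a^2$. Each cubic monomial squares to $-I$. If exactly one index is shared, then $(\gamma_e\gamma_b\gamma_c)(\gamma_e\gamma_d\gamma_f)=\gamma_b\gamma_c\gamma_d\gamma_f$. Hence
\begin{equation}
-\sum_a\langle C_a^2\rangle=4\sigma-\sum_{a,e}\sum_{b<c}\sum_{d<f}h_{aebc}h_{aedf}h_{bcdf}=4\sigma+2\Tr K^3\le4\sigma+12(n-1)\sigma ,
\end{equation}
where the last step uses $\Tr K^3\le(n-1)\|K\|_2^2$. Substituting into Eq.~\eqref{eq:CS} yields $\sigma\le n(3n-2)/2$. Therefore $\|K\|_2^2\le9n^2$.
\end{proof}

\end{document}
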